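# Can a Typical Database Keep a Secret? Generic Determinacy of Weighted Graph Queries, up to Subquadratic Hints, is Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether given views determine a given query is undecidable, both for conjunctive queries and for regular path queries. We study a generic version of this question. Edges carry real weights, and a query returns, for each pair of nodes, the total weight of its matches. We ask how many extra numbers are needed, besides the views, to recover the $n^2$ answers to the query on almost every database with $n$ nodes.

For binary unions of conjunctive two-way regular path queries, with every variable connected to a free one, this number is $\delta n^2+o(n^2)$, where $\delta\in\{0,\frac12,1\}$ is computable. For one-way regular path queries given by automata, $\delta$ is $0$ or $1$ and is computable in polynomial time. In that case either the answers at a constant number of target nodes reveal all the others, or the views leave all the others locally unconstrained. With "every database" in place of "almost every", the problem is undecidable.

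## 1. Introduction

**Determinacy.** Someone publishes views $\mathcal V$ of a database, and we would like to know the answer to another query $Q$. The views *determine* $Q$ if any two databases with the same views agree on $Q$. This is good news when the views are a cache, and bad news when $Q$ is a secret.

There is no algorithm that tells us which news to expect. Determinacy is undecidable for conjunctive queries [GM15, GM16]. Głuch, Marcinkowski and Ostropolski-Nalewaja [GMO18] proved the same for regular path queries (RPQs), and then even for finite ones [GMO19]. The positive results for RPQs concern single words [A11], long paths over one letter [F17], or the stronger, monotone, notion [CGLV02, FSS15].

A footnote in [GMO18] points to bag semantics, where matches are counted. There, determinacy is decidable for single words and for Boolean conjunctive queries, but not for unions of the latter [KMO22].

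**Typical databases.** The counterexamples behind these negative results are very special, like the tiled grids of [GMO18]. Their existence says little about whether the views leak $Q$ on a typical database. Is that question undecidable too?

To give "typical" a meaning, we count matches and let the multiplicities of edges be real numbers. We also allow for a small amount of missing information. For example, the views $ab$ and $ba$ do not determine $a$: the weight matrices $X_a,X_b$ can be replaced by $X_aT,\ T^{-1}X_b$ for any invertible polynomial $T$ in $X_bX_a$. But this hides only $n$ numbers out of $n^2$.

> A *hint* is a tuple of rational functions of the weights. Let $h_n$ be the least length of a hint $\eta$ such that, for almost every $n$-node database $X$ and for **every** database $Y$ on the same nodes,
> $$\mathcal V(Y)=\mathcal V(X)\ \text{ and }\ \eta(Y)=\eta(X)\quad\Longrightarrow\quad Q(Y)=Q(X).$$
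> We say that $\mathcal V$ *almost determines* $Q$ if $h_n=o(n^2)$.

**Our contribution.** By a *graph query* we mean a binary union of conjunctive two-way RPQs in which every variable is connected to a free variable. The main result is:

**Theorem 1.1.** *For a finite set $\mathcal V$ of graph queries and a graph query $Q$, over weighted databases,*
$$h_n=\delta n^2+o(n^2)\qquad\text{with}\qquad \delta\in\{0,\tfrac12,1\},$$
*and $\delta$ is computable. In particular, it is decidable whether $\mathcal V$ almost determines $Q$.*

Union, recursion and cyclic joins of any tree-width are all allowed. The value $\frac12$ occurs for the view $a+a^-$ and the query $a$. For the queries of [GMO18] we can say much more.

**Theorem 1.2.** *Let $\mathcal V$ and $Q$ be one-way RPQs, given by weighted automata. Then $\delta\in\{0,1\}$, and $\delta$ is computable in deterministic polynomial time. There is also a number $c$, polynomial in the size of the automata, such that for every $n>c$ and almost every $n$-node weighted database $X$:*

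- **(All)** *If $\delta=0$, then every $Y$ that agrees with $X$ on the views and on the first $c$ columns of $Q$ satisfies $Q(Y)=Q(X)$.*
- **(Nothing)** *If $\delta=1$, then every sufficiently small change of the other $n-c$ columns of $Q(X)$ is realized by a database close to $X$ with the same views.*

Neither the weights nor the hints alone are responsible for decidability:

**Theorem 1.3.** *If "almost every $X$" is replaced by "every $X$", the problem is undecidable, with hints of length $o(n^2)$ or with no hints. This holds already for RPQs consisting of at most two words each.*

**Techniques and earlier work.** The red and green copies of the signature from [GM15, GMO18] survive here in a linear form. The derivative of a path query multiplies a perturbation by a "green" prefix and a "red" suffix, and the two actions commute. Determinacy then becomes a question about rank.

Jacobian tests for generic identifiability are standard for a fixed network [HGB19], where two independent copies of the network are also used [LH21]. Two-sided Jacobians appear in free analysis [Au19], and the image of a single noncommutative rational function is studied in [BV24, E26]. For two commuting alphabets, the rank we need comes from [KVV20, ACM24], and goes back to multitape automata [HK91]. Our Lemmas 3.2 and 3.3 adapt the regularity and size-reduction arguments of [DM17, IQS18]. Theorem 1.3 uses ideas close to those of [U93] and [FSS15].

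The main new ingredient is needed for joins. We factor their derivatives into *primes*, and build databases on which different primes act independently on almost the whole space of node pairs. Cutting along minimum separators is familiar from graph matrices [AMP16], and the independence is an operator analogue of the independence of connected subgraph counts [ELS79].

**Remark.** Our results do not concern set semantics. We do not decide whether $h_n=0$. When $\delta=0$ the answers are rational functions of the views and the hint, but we do not claim that these functions are easy to evaluate.

**Organization of the paper.** Section 2 turns $h_n$ into a dimension, and Section 3 introduces the rank that will compute it. Theorem 1.2 is proved in Sections 4 and 5, Theorem 1.1 in Sections 6–9, and Theorem 1.3 in Section 10.

## 2. Preliminaries

**Databases and queries.** A database with nodes $[n]$ is a tuple $X=(X_a)_{a\in\Sigma}$ of real $n\times n$ matrices. We put $X_{a^-}=X_a^{T}$, and write $X_w$ for the product along a word $w$.

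A *2RPQ* $L$ is an automaton $(\alpha,(M_a),\beta)$ over $\Sigma\cup\Sigma^-$ with rational weights. It gives the word $w$ the coefficient $L(w)=\alpha M_w\beta$, and it returns
$$L(X)=(\alpha\otimes I)\Big(I-\sum_a M_a\otimes X_a\Big)^{-1}(\beta\otimes I).$$
For small $X$ this equals $\sum_wL(w)X_w$. So an unambiguous automaton returns the total weight of the paths labeled by its language. An *RPQ* uses no inverse letters.

A conjunctive 2RPQ is a finite directed multigraph whose edges $e$ are labeled by 2RPQs $L_e$. It has two marked vertices $x,y$, and every vertex is connected to one of them. Its value at $(u,v)$ is
$$\sum_{f:\ f(x)=u,\ f(y)=v}\ \ \prod_{e=(z,z')}L_e(X)_{f(z),f(z')},$$
where $f$ ranges over maps from vertices to nodes. A graph query is a finite sum of such queries. For finite languages and nonnegative integer weights this is bag semantics.

Once the queries are fixed, "database" means a tuple at which all the inverses exist. Hints are required to be defined on all databases.

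**Genericity.** "Almost every" and "generic" mean: outside the zero set of a nonzero polynomial or, for holomorphic families, of a nonzero holomorphic function. The rank of a family of matrices is maximal at generic points. Finitely many generic conditions can be met at once, arbitrarily close to $0$. When computing generic ranks we may use complex weights.

**Dimension.** For a finite set $\mathcal L$ of queries let $d_n(\mathcal L)$ be the generic rank of the Jacobian of $X\mapsto\mathcal L(X)$. By the Jacobian criterion, this is the transcendence degree of the field generated by the entries of $\mathcal L(X)$. Adding an isolated node preserves the old answers, so $d_n$ is nondecreasing in $n$. Put
$$e_n=d_n(\mathcal V\cup\{Q\})-d_n(\mathcal V),\qquad\text{so that}\quad 0\le e_n\le n^2.$$

**Lemma 2.1.** $e_n\le h_n\le e_n+1$.

*Proof.* Choose $e_n$ entries of $Q$ that form a transcendence basis over the field of the views. The other entries generate a finite extension, and some linear combination of them is a primitive element. Take these $e_n+1$ functions as the hint.

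Each entry of $Q$ then satisfies an identity $P'Q_{uv}=P$, where $P,P'$ are polynomials in the views and the hint, and $P'$ is a nonzero function of $X$. These identities hold on all databases. They determine $Q$ whenever no $P'$ vanishes.

If a hint $\eta$ is shorter than $e_n$, then at a generic $X$ the Jacobian of $(\mathcal V,\eta,Q)$ has larger rank than that of $(\mathcal V,\eta)$. By the constant rank theorem, $Q$ is not constant on the fiber of $(\mathcal V,\eta)$ near $X$. ∎

The second argument is local. So nothing changes if we only allow, say, small positive weights.

## 3. Green strand and red strand

A block of the Jacobian is an operator on $\mathbb C^n\otimes\mathbb C^n$. We call the two factors the green and the red *strand*, and for a while we allow them different sizes.

### 3.1 Expressions and their rank

There are three *modes*: *skip*, *read* and *move*. For a size $p$ they stand for the algebras of, respectively, scalar, diagonal and all $p\times p$ matrices. A *shape* is a pair of modes other than (skip, skip). For sizes $p,p'$, the *space* of a shape is the tensor product of its two algebras.

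**Definition 3.1.** Suppose we have letters, each with a shape. A *$(p,p')$-valuation* gives each letter a value in the space of its shape. *Expressions* are built from letters and rational numbers by sums, products and stars $e^*=(1-e)^{-1}$, where $e$ must vanish at the zero valuation. For a matrix $t$ of expressions, $r_t(p,p')$ is the rank of its value at a generic $(p,p')$-valuation, divided by $pp'$.

We will need a standard division ring. Let $A$ be the diagonal matrix of the consecutive $p$-th roots of unity, and let $B$ be the cyclic shift. The *monomials* $A^iB^j$, for $0\le i,j<p$, are unitary and pairwise orthogonal. Each of our three algebras is spanned by some of them. Let $A',B'$ be the same matrices for $p'$.

Take indeterminates $\mu,\nu,\mu',\nu'$, and consider the complex algebra generated by
$$\mu A\otimes I,\quad \nu B\otimes I,\quad I\otimes\mu'A',\quad I\otimes\nu'B'.$$
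It has no zero divisors, because lexicographically leading terms multiply to a nonzero term. Extend its scalars to the field $Z=\mathbb C(\mu^p,\nu^p,\mu'^{p'},\nu'^{p'})$. The result is a finite-dimensional domain over $Z$, hence a division ring $\mathbb D$.

The *twist* of a complex matrix is obtained by expanding it in monomials and multiplying $A^iB^j\otimes A'^kB'^l$ by $\mu^i\nu^j\mu'^k\nu'^l$. It lies in $\mathbb D$ and has the same shape. Setting the indeterminates to $1$ undoes the twist. So a polynomial that is nonzero at a tuple of matrices is also nonzero at their twists.

**Lemma 3.2.** *$r_t(p,p')$ is an integer.*

*Proof.* The twist of a generic valuation still gives the generic rank. The value of $t$ is now a matrix over $\mathbb D$. Gaussian elimination over $\mathbb D$ makes it diagonal, with blocks that are zero or the identity of size $pp'$. ∎

Let $|t|$ be the number of rows of $t$ plus twice the number of occurrences of letters in $t$. Put $\operatorname{rk}(t)=\max_{p,p'}r_t(p,p')$.

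**Lemma 3.3.** *$\operatorname{rk}(t)=r_t(m,m)$ for each $m\ge|t|$. In particular, $\operatorname{rk}(t)$ is computable.*

*Proof.* Take a small generic $(p,p')$-valuation. In the value of each letter, replace by zeros the rows and columns whose green index is $p$. This changes each letter by rank at most $2p'$. Such changes at most add up under sums and products, and they keep their rank under inversion.

The new value of $t$ is the direct sum of its value at a $(p-1,p')$-valuation and a block with $p'$ rows for each row of $t$. Hence
$$r_t(p,p')\,pp'\le r_t(p-1,p')(p-1)p'+|t|p'.$$
For $p>|t|$, Lemma 3.2 now gives $r_t(p,p')\le r_t(p-1,p')$. The same holds for the red strand. Direct sums give $r_t(p,p')\le r_t(mp,mp')$ for all $p,p'$, and we have just shown that the right side is at most $r_t(m,m)$. ∎

### 3.2 Swapping the strands

Give each letter $\gamma$ a new *mirror* letter $\bar\gamma$, whose two modes are exchanged, with $\bar{\bar\gamma}=\gamma$. Extend the bar to expressions. Add a symbol $\sigma$ with $\sigma^2=1$ and $\sigma e=\bar e\sigma$. A *two-strand matrix* is $t=t_0+t_1\sigma$, where $t_0,t_1$ are matrices of expressions. Define
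$$t^{(2)}=\begin{pmatrix}t_0&t_1\\ \bar t_1&\bar t_0\end{pmatrix},\qquad \rho(t)=\tfrac12\operatorname{rk}\big(t^{(2)}\big).$$
In $t^{(2)}$ the letters $\gamma$ and $\bar\gamma$ are valued independently. The map $t\mapsto t^{(2)}$ respects sums, products and stars. Let $F$ be the flip of $\mathbb C^n\otimes\mathbb C^n$.

**Lemma 3.4.** *At each $(n,n)$-valuation with $\bar\gamma=F\gamma F$ for all $\gamma$, the rank of $t_0+t_1F$ is at most $\rho(t)n^2+O(n)$.*

*Proof.* Put $t_\pm=t_0\pm t_1F$. Conjugation by $\operatorname{diag}(I,F)$ turns $t^{(2)}$ into $\left(\begin{smallmatrix}t_0&t_1F\\t_1F&t_0\end{smallmatrix}\right)$, which is equivalent to $t_+\oplus t_-$. So
$$\operatorname{rank}t_++\operatorname{rank}t_-\le2\rho(t)n^2.$$
Both ranks are maximal at a common valuation. It therefore suffices to find a valuation with $\operatorname{rank}t_-\ge\rho(t)n^2-O(n)$.

Let $m=|t^{(2)}|$. Cut $[n]$ into $k=\lfloor n/m\rfloor$ blocks of size $m$ and a remainder. Consider the valuations that are block diagonal on both strands.

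For blocks $i<j$, identify the space of the pair $(j,i)$ with that of $(i,j)$ by $-F$. On the sum of these two spaces, $t_-$ acts as $t^{(2)}$ at an $(m,m)$-valuation. Every $(m,m)$-valuation arises in this way, because no letter has shape (skip, skip). So generically each of the $\binom k2$ pairs contributes rank $2\rho(t)m^2$. ∎

## 4. The dimension of regular path views

Let $L$ be an RPQ. Let $L_{\to s}$ be its automaton with the final vector replaced by the state $s$, and let $L_{s\to}$ be the automaton with the initial vector replaced by $s$. The derivative of $L$ at $X$ in the direction $(H_a)$ is
$$\sum_{a,s,s'}(M_a)_{ss'}\;L_{\to s}(X)\,H_a\,L_{s'\to}(X).\tag{1}$$

Introduce a green letter of shape (move, skip) for $H\mapsto X_aH$, and a red letter of shape (skip, move) for $H\mapsto HX_a$. By (1), the Jacobian of a set $\mathcal L$ of RPQs is a value of an $\mathcal L\times\Sigma$ matrix $t_{\mathcal L}$ of rational series in these letters.

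These series have automata of polynomial size. So $t_{\mathcal L}=C(I-M)^{-1}C'$, where $C,C'$ are constant and $M$ is linear in the letters. Put
$$P=\begin{pmatrix}I-M&-C'\\C&0\end{pmatrix}.$$
By the Schur complement formula, $r_P(p,p')-r_{t_{\mathcal L}}(p,p')$ is the number of rows of $M$. So $\operatorname{rk}(t_{\mathcal L})$ is attained at $(m,m)$ for each $m\ge|P|$, and $|P|$ is polynomial.

**Lemma 4.1.** *For such $m$,*
$$\operatorname{rk}(t_{\mathcal L})n^2-3|\Sigma|mn\ \le\ d_n(\mathcal L)\ \le\ \operatorname{rk}(t_{\mathcal L})n^2.$$

*Proof.* The upper bound is the definition of $\operatorname{rk}$. For the lower bound, let $X$ be the direct sum of $k=\lfloor n/m\rfloor$ generic databases of size $m$ and some isolated nodes. The Jacobian acts separately on each block $(i,j)$. For $i\ne j$ the green and red values on this block are independent, so it contributes rank $\operatorname{rk}(t_{\mathcal L})m^2$. Finally, $k(k-1)m^2\ge n^2-3mn$ and $\operatorname{rk}(t_{\mathcal L})\le|\Sigma|$. ∎

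Take $m$ large enough for both $\mathcal V$ and $\mathcal V\cup\{Q\}$. We get
$$|e_n-\delta n^2|\le3|\Sigma|mn,\qquad\text{where}\quad \delta=\operatorname{rk}(t_{\mathcal V\cup\{Q\}})-\operatorname{rk}(t_{\mathcal V})\in\{0,1\}.\tag{2}$$

Evaluating $P$ at random integer matrices of size $m$ computes $\delta$ in randomized polynomial time. To remove the randomness we use:

**Fact 4.2** ([ACM24], with [KVV20, Proposition 3.8]). *Given a square matrix of affine forms with rational coefficients in green and red letters, one can decide in deterministic polynomial time whether some valuation makes it invertible.*

Let $U$ and $V$ be matrices of fresh green letters, with $j$ rows and $j$ columns respectively. Then $\operatorname{rk}(P)\ge j$ if and only if some valuation makes $UPV$ invertible. Indeed, a matrix of rank at least $j$ over $\mathbb D$ has an invertible $j\times j$ submatrix, which $U$ and $V$ can select; the converse is clear. Moreover, $UPV$ is invertible exactly when
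$$\begin{pmatrix}I&P&0\\0&I&V\\U&0&0\end{pmatrix}$$
is. So Fact 4.2 computes $\operatorname{rk}(P)$, and hence $\delta$.

## 5. All or nothing

It remains to turn (2) into a statement about columns. Let $\mathcal U$ be the Zariski open set of complex $X$ at which the Jacobians of $\mathcal V$ and of $\mathcal V\cup\{Q\}$ have their generic ranks. For $X\in\mathcal U$ let
$$\mathcal K(X)=dQ_X(\ker d\mathcal V_X).$$
This is the space of infinitesimal changes of $Q$ that the views cannot see. It has dimension $e_n$. Let $\mathcal K(X)^\perp$ be its annihilator under the form $\operatorname{tr}(HH')$.

**Lemma 5.1.** *Let $\mathcal S(X)$ be $\mathcal K(X)$ or $\mathcal K(X)^\perp$, and let $\kappa$ be its dimension. Suppose that $2\kappa/n\le c\le n$. Then, for generic $X$, no nonzero matrix in $\mathcal S(X)$ has its first $c$ columns equal to zero. The same holds for rows.*

*Proof.* We treat columns; rows are symmetric.

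*Step 1.* Let $\mathcal M$ be spanned by $\kappa$ distinct monomials $A^iB^j$ of size $n$. We claim that $H\mapsto HW$ is injective on $\mathcal M$ for a generic $n\times c$ matrix $W$.

Let $\mathcal M_j$ be the variety of matrices of rank $j\geq1$ in $\mathcal M$. Its tangent space at $H$ lies in $\mathcal M\cap\mathcal T$, where $\mathcal T=\{H':H'(\ker H)\subseteq\operatorname{im}H\}$. Let $\Pi,\Pi'$ be the orthogonal projections onto $\operatorname{im}H$ and $(\ker H)^\perp$. The orthogonal projection of a unitary matrix $E$ onto $\mathcal T$ has squared Frobenius norm at most $\|\Pi E\|^2+\|E\Pi'\|^2=2j$.

The monomials divided by $\sqrt n$ form an orthonormal basis of $\mathcal M$. Summing the squared norms of their projections gives
$$\dim\mathcal M_j\le\max_H\dim(\mathcal M\cap\mathcal T)\le2j\kappa/n\le cj.$$
So the pairs $(H,W)$ with $HW=0$, where $H\in\mathcal M_j$ is taken up to scaling, have dimension at most $(cj-1)+c(n-j)<cn$. A generic $W$ occurs in no such pair.

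*Step 2.* Let $X$ be the twist of a point of $\mathcal U$, with $p=n$ and $p'=1$; we omit $\mu',\nu'$. By (1), both Jacobians are scalar extensions of $Z$-linear maps between powers of $\mathbb D$. The trace maps $\mathbb D$ into $Z$. So $\mathcal S(X)$ is spanned by a $Z$-subspace of $\mathbb D$ of dimension $\kappa$.

After clearing denominators, a nonzero element of $\mathbb D$ has a leading term, a multiple of $\mu^i\nu^jA^iB^j$. Call $(i,j)\bmod n$ its *class*. Our subspace has a basis with distinct classes: pick any nonzero element, pass to the hyperplane on which the coordinate of its class vanishes, and repeat.

Apply Step 1 to the $\kappa$ leading monomials. A nonzero minor witnessing injectivity for them is the leading coefficient of the corresponding minor for our basis. So $H\mapsto HW$ is injective on $\mathcal S(X)$.

*Step 3.* This injectivity is a Zariski open condition on $(X,W)$, and we have shown that it is nonempty. So it holds for some complex $X\in\mathcal U$ and some $W$ of rank $c$. Let $g$ be an invertible matrix whose first $c$ columns form $W$. RPQs commute with conjugation, so $\mathcal S(g^{-1}Xg)=g^{-1}\mathcal S(X)g$. Thus the conclusion holds at $g^{-1}Xg$, and therefore generically. ∎

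*Proof of Theorem 1.2.* Put $c_0=6|\Sigma|m$ and $c=c_0+1$.

Suppose $\delta=1$. By (2) and Lemma 5.1, no nonzero element of $\mathcal K(X)^\perp$ has its first $c$ rows equal to zero. Equivalently, $\mathcal K(X)$ projects onto the last $n-c$ columns. At a generic real $X$, the map from the fiber of $\mathcal V$ to these columns is therefore a submersion. This is (Nothing).

Suppose $\delta=0$. By (2), Lemma 5.1 and the Jacobian criterion, $Q$ is algebraic over the views and its own first $c_0$ columns. So, for generic $X$, these data leave only finitely many possible nonzero differences $Q(Y)-Q(X)$, even for complex $Y$.

Let $g$ be invertible, fix the first $c_0$ basis vectors, and send the next one outside the kernels of all these differences. Then (All) holds at $g^{-1}Xg$. Such $g$ exist arbitrarily close to the identity, so (All) holds on a dense set of complex databases. This set is constructible by Chevalley's theorem. Hence it contains a nonempty Zariski open set. ∎

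## 6. The structure of the proof of Theorem 1.1

By Lemma 2.1 it suffices to apply the next lemma to $\mathcal V$ and to $\mathcal V\cup\{Q\}$, since $2\rho(t)$ is a computable integer.

**Lemma 6.1.** *For each finite set $\mathcal L$ of graph queries one can compute a two-strand matrix $t$ such that $d_n(\mathcal L)=\rho(t)n^2+o(n^2)$.*

In Section 7 we cut the Jacobian into primes and treat them as independent letters. This gives $t$ and the upper bound.

The lower bound looks implausible at first. There may be any number of primes, and they are all functions of only $|\Sigma|$ matrices. But we may ignore operators of small rank, and a join of such operators can have full rank. For example, if $E$ is the all-ones matrix, then the entrywise product of $I\otimes E$ and $E\otimes I$ is the identity. In Section 8 we build a database from gadgets of this kind. In Section 9 we show that its weights control the primes independently.

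## 7. Primes

### 7.1 Diagrams

A *diagram* is a finite edge-labeled directed multigraph with two *outputs* $x,y$ and two *inputs* $x',y'$. These *terminals* need not be distinct. The other vertices are *hidden*, and each must be connected to a terminal. Paths ignore the directions of edges. A diagram is *plain* if its labels are in $\Sigma$. It is *regular* if they are 2RPQs vanishing on the empty word.

A diagram $G$ acts on functions $\phi$ of two nodes:
$$(G(X)\phi)(u,v)=\sum_{f:\ f(x)=u,\ f(y)=v}\operatorname{weight}(f)\,\phi(f(x'),f(y')),$$
where the weight is the product over the edges, as in Section 2. Gluing the inputs of $G$ to the outputs of $G'$ gives a diagram $GG'$, whose operator is the product. The flip is the operator of the edgeless diagram $\sigma$ with $x=y'$ and $y=x'$.

Apply the product rule and (1), with $H_{a^-}=H_a^T$, to a graph query. Then split off the empty word from each label and contract the corresponding edges. This writes each block of the Jacobian as a computable linear combination of regular diagrams.

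A *linkage* is a pair of vertex-disjoint paths, possibly trivial, from the outputs to the inputs. If there is none, then by Menger's theorem the operator factors through at most one vertex, and its rank is at most $n$. We discard such diagrams, changing the rank of the Jacobian by $O(n)$.

**Definition 7.1.** A diagram that has a linkage, and has $x\ne y'$ and $y\ne x'$, is *prime* if:

- (a) each hidden vertex is avoided by some linkage;
- (b) its edges form exactly one class of the equivalence generated by the following rule: two edges are related if they share a hidden vertex, or if they share a terminal and each lies on some linkage.

The green mode of a prime is *move* if $x\ne x'$, *skip* if $x=x'$ is isolated, and *read* otherwise. The red mode is defined from $y,y'$ in the same way. The operator of a prime lies in the space of this shape.

**Lemma 7.2.** *Each diagram with a linkage is, effectively, a product of primes and copies of $\sigma$.*

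*Proof.* We use induction on the number of vertices plus edges. Multiplying by $\sigma$ if needed, assume $x\ne y'$ and $y\ne x'$.

A *separator* is a pair of vertices meeting all paths from outputs to inputs. Suppose there is a separator $S$ other than $\{x,y\}$ and $\{x',y'\}$. Let $G_1$ consist of $S$ and the components of $G-S$ that contain an output, with their incident edges. Let $G_2$ consist of $S$ and the rest. Then $G=G_1G_2$. Both factors have linkages and fewer vertices.

A *bridge* is a class of edges under the equivalence generated by sharing a hidden vertex. A bridge that touches only outputs, or only inputs, splits off as a prime factor with $x=x'$ and $y=y'$.

Suppose that neither reduction applies. If there are no edges, then $G$ is the identity. Otherwise we show that $G$ is prime. By Menger's theorem, a hidden vertex lying on all linkages would belong to a separator. So (a) holds.

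If $y=y'$, then each bridge touches both $x$ and $x'$. It thus contains a path between them, which is part of a linkage. This gives (b). The case $x=x'$ is symmetric.

Now let the four terminals be distinct. We claim that each edge at a terminal lies on a linkage. By symmetry, consider an edge between $x$ and $z$. Here $z\notin\{x,y\}$, as otherwise the edge would split off. If it lies on no linkage, then at most one vertex separates $\{z,y\}$ from the inputs in $G-x$. Together with $x$ this vertex forms a separator, so it is $y$. But then $z$ is hidden and its bridge touches no input, a contradiction.

So (b) can fail only if $G$ is disconnected. In that case $G$ has two components, each with one output and one input. Then $x$ and the input in the other component form a forbidden separator. ∎

### 7.2 The matrix $t$

The *expansion* of a regular diagram is a formal sum of plain diagrams, taken up to isomorphism. Replace each edge, in all possible ways, by a path spelling a word, and multiply the coefficients of these words. For small $X$ the expansion converges to the operator.

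**Observation 7.3.** *The expansion of a regular prime consists of primes of the same shape, unless the prime is a single edge between $x\neq x'$ or between $y\neq y'$.*

*Proof.* Subdivision preserves (b). It preserves (a) if each edge is avoided by some linkage. For an edge with a hidden end this follows from (a). An edge between terminals that lies on all linkages is related to no other edge, so by (b) it is the only edge. ∎

**Lemma 7.4.** *Given finitely many regular diagrams, one can compute $K$ such that each nonzero linear combination of their expansions has a nonzero coefficient at a diagram with at most $K$ edges.*

*Proof.* Suppress hidden vertices of degree two, concatenating the labels and reversing them where needed. This does not change expansions. A plain diagram is now described by a skeleton with nonempty words $w_1,\dots,w_h$ on its edges.

Take its coefficient in the expansion of a regular diagram, and multiply it by the number of automorphisms of the plain diagram. The result is $\sum\prod_iL_i(w_i)$. Here the sum ranges over the isomorphisms between the two skeletons, which may reverse edges, and $L_i$ is the matching label or its reversal.

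So, up to a nonzero factor, the coefficient in a linear combination is, in each $w_i$ separately, a linear combination of the labels and their reversals. All such combinations have automata with a computable number $s$ of states. A nonzero series with $s$ states is nonzero on a word shorter than $s$. We can thus shorten the $w_i$ one at a time. ∎

Factor the diagrams of the Jacobian by Lemma 7.2. Using the Kleene–Schützenberger theorem, write each exceptional prime of Observation 7.3 as an expression in plain one-edge primes. Let $\mathcal W$ be the span of these one-edge primes and of the expansions of the other prime factors. Close $\mathcal W$ under $w\mapsto\sigma^iw\sigma^j$ for all *allowed* $(i,j)$. For the shape (move, move), all four pairs in $\{0,1\}^2$ are allowed. For the other shapes, only $(0,0)$ and $(1,1)$ are.

By Lemma 7.4 we can compute a basis of $\mathcal W$ in which each element has a single shape. Take one letter for each basis element, and let $[w]$ be $w$ written in these letters. For $w$ of a single shape put
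$$\langle w\rangle=\text{the average of }\ \sigma^i[\sigma^iw\sigma^j]\sigma^j\ \text{ over the allowed }(i,j).$$
Then $\langle\sigma^iw\sigma^j\rangle=\sigma^i\langle w\rangle\sigma^j$ for allowed $(i,j)$. Replace each $w$ by $\langle w\rangle$ in the factored Jacobian. Stars are applied only to expressions in letters and mirror letters, so we obtain a two-strand matrix. This is our $t$.

For small $X$, give the letter of a basis element $w$ the value $w(X)$, and let $\sigma$ be the flip. Then each $\langle w\rangle$ evaluates to $w(X)$. So the value $t(X)$ differs from the Jacobian by rank $O(n)$, and Lemma 3.4 gives
$$d_n(\mathcal L)\le\rho(t)n^2+O(n).\tag{3}$$

## 8. The database

Let $m=|t^{(2)}|$, and let $K$ be given by Lemma 7.4 for $\mathcal W$. Let $\mathcal P$ be the finite set of plain primes with at most $K$ edges. Fix a *default* linkage $\Lambda_G$ of each $G\in\mathcal P$.

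An *entry* is a pair $(G,\tau)$, where $G\in\mathcal P$ and $\tau$ maps the non-isolated terminals of $G$ to $[m]$. The entries of $G$ index a basis of the space of its shape at sizes $(m,m)$. Let $R$ be the number of entries.

The construction has four parameters: $k$, $q\ge3$, $J$ and $N$. Later we make them large, in this order.

**Types and sites.** The *principal types* are the elements of $\Theta=[k]\times\mathbb Z_q\times[m]$. The first component of a type is its *group*. A *site* consists of an entry $(G,\tau)$, groups $i<j$, and shifts $s,s'\in\mathbb Z_q$. It gives types to the non-isolated terminals of $G$:
$$x\mapsto(i,s,\tau x),\qquad x'\mapsto(i,s+1,\tau x')\ \text{ if }x'\ne x,$$
$$y\mapsto(j,s',\tau y),\qquad y'\mapsto(j,s'+1,\tau y')\ \text{ if }y'\ne y.$$
At each site we put $J$ *copies* of $G$. Each hidden vertex of each copy gets a fresh type.

**Coordinates.** A *coordinate* is a pair $(g,\Lambda)$, where $g$ is a copy and $\Lambda$ is one of its linkages. Let $D$ be the number of coordinates. In the copy $g$ this coordinate *travels* along $\Lambda$. In every other copy it travels along the default linkage.

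A principal type *holds* all coordinates. The type of a hidden vertex holds those that travel through it. By (a), it misses at least one.

**Nodes and edges.** A node is a type together with a value in $[N]$ for each coordinate it holds. So the number of nodes is a polynomial in $N$, and
$$n=(1+o(1))\,|\Theta|N^D.$$
Each edge $e$ of each copy $g$ has a small complex weight $\xi_{g,e}$. If $e$ has label $a$, we add $\xi_{g,e}$ to $X_a(u,v)$ whenever $u,v$ have the types of the source and the target of $e$, and agree on all coordinates traveling along $e$. This defines $X$.

**Forgetting the coordinates.** A *placement* of a plain diagram $H$ gives each vertex a type, and maps each edge to an edge of a copy with the same label and the same end types. Its *weight* is the product of the weights of these edges.

Fix a placement and a coordinate $c$. Divide the vertices that hold $c$ into classes, by joining them along the edges on which $c$ travels. We say that $c$ *passes* if $x$ and $y$ are in different classes, each containing an input. It *crosses* if, in addition, $x$ is in the class of $y'$. Let $f_c$ be the number of classes with no terminal.

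For $\varepsilon\in\{\pm1\}^D$ we define an operator $\pi_\varepsilon(H)$ on $\mathbb C^{\Theta\times\Theta}$. Its coefficient, for given principal types of the terminals, is the sum of
$$\text{weight}\cdot\prod_cN^{f_c}\prod_{c\text{ crosses}}\varepsilon_c\tag{4}$$
over the placements with these types in which all coordinates pass.

**Lemma 8.1.** *The operators $H(X)$ have a common invariant subspace whose quotient is the direct sum, over all $\varepsilon$, of $(2^{-D}-o(1))N^{2D}$ copies of $\pi_\varepsilon$.*

*Proof.* Let $\mathcal N_0\subseteq\mathbb C^{N\times N}$ be spanned by the functions of only one argument and the functions supported on the diagonal. Its dimension is at most $3N$, and the flip preserves it.

The functions on pairs of nodes of principal types form the space $\mathbb C^{\Theta\times\Theta}\otimes(\mathbb C^{N\times N})^{\otimes D}$. Let $\mathcal N$ be spanned by the tensors with some factor in $\mathcal N_0$, and by the functions supported on the remaining pairs of nodes.

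The operator $H(X)$ is a sum over placements, and each summand is a tensor product over the coordinates. If an output has a non-principal type, the image of the summand lies in $\mathcal N$. Otherwise, suppose that some $c$ does not pass. Then either the outputs share a class, or the class of one of them contains no input. In both cases the factor of $c$ has its image in $\mathcal N_0$.

If all coordinates pass, then the inputs have principal types too. The factor of $c$ is then $N^{f_c}$ times the identity or, if $c$ crosses, the flip.

So $\mathcal N$ is invariant. It remains to split each $\mathbb C^{N\times N}/\mathcal N_0$ into the two eigenspaces of the flip. Both have dimension $N^2/2-O(N)$. ∎

In particular, for large $N$, each $\pi_\varepsilon$ respects products, and $t(X)$ induces an operator $\pi_\varepsilon(t)$. Its rank is what we now need to make large.

## 9. Now we choose the weights

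Call $\varepsilon$ *good* if each site has at least $(2b)^{b-1}$ copies $g$ such that $\varepsilon_{(g,\Lambda)}=1$ for all $\Lambda$. Here $b$ is the number of edges of the site's prime. For fixed $k,q$, the fraction of good $\varepsilon$ tends to $1$ as $J$ grows.

Fix a good $\varepsilon$. At each site choose exactly $(2b)^{b-1}$ such copies, and call them *active*. Index them by the tuples $\theta=(\theta_e)$ of $2b$-th roots of unity with $\prod_e\theta_e=1$.

Take one complex parameter $z$ for each entry and each pair $i<j$. It is shared by the $q^2$ corresponding sites. Put $\xi_{g,e}=z^{1/b}\theta_e$ in the active copies, and $\xi_{g,e}=0$ in the others.

A placement is *exact* if it uses the active copies of only one site, and uses each edge of that site's prime exactly once. Different edges may be taken from different copies.

**Lemma 9.1.** *The operator $\pi_\varepsilon(H)$ commutes with the action of $\mathbb Z_q^k$ that shifts each group separately. It is a polynomial in the parameters $z$. Its linear part is the contribution of the exact placements.*

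*Proof.* A permutation of the active copies that preserves their primes also permutes their coordinates, all of which have sign $1$. The other coordinates travel by default in every active copy. This has two consequences. First, a shift, with active copies matched by their $\theta$, preserves (4). Second, before the values are substituted, $\pi_\varepsilon(H)$ is symmetric in the weight vectors $\xi_g$ of the active copies of each site.

In characteristic zero, such a symmetric polynomial is a polynomial in the power sums $\sum_g\prod_e\xi_{g,e}^{a_e}$, compatibly with the degree in each edge. After the substitution, a power sum vanishes unless all $a_e$ are congruent modulo $2b$. In that case $b$ divides $\sum_ea_e$, so the power sum is a multiple of a power of $z$. This power is the first exactly when all $a_e=1$. ∎

Fix $i<j$ and $q$-th roots of unity $\omega,\omega'\ne1$. Their *sector* is the subspace of $\mathbb C^{\Theta\times\Theta}$ on which shifting group $i$ acts as $\omega$, shifting group $j$ acts as $\omega'$, and the other shifts act trivially. It is invariant and has dimension $2m^2$.

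The first half of the sector consists of the functions whose first argument is in group $i$. We identify the second half with the first by $\pi_\varepsilon(\sigma)$. Let $T_H$ be the block of $\pi_\varepsilon(H)$ from the first half to itself:
$$T_H(u,v;u',v')=\sum_{d,d'\in\mathbb Z_q}\omega^d\omega'^{d'}\,\pi_\varepsilon(H)\big[(i,0,u),(j,0,v);(i,d,u'),(j,d',v')\big].\tag{5}$$
For a prime $H$, the block $T_H$ lies in the space of its shape. So $(T_H)_{H\in\mathcal P}$ is a vector indexed by the $R$ entries. So are the parameters $z$ belonging to $i,j$.

**Lemma 9.2.** *For all but at most $4Rq$ pairs $(\omega,\omega')$, the linear part of the map from these $R$ parameters to $(T_H)_{H\in\mathcal P}$ is invertible.*

*Proof.* Consider the coefficient in row $(H,\tau')$ and column $(G,\tau)$. It comes from exact placements of $H$ at the sites of $(G,\tau)$.

If $H$ moves the green strand, then $x$ and $x'$ both get types of terminals of that site. So in (5) we have $d\in\{-1,0,1\}$. If $H$ does not move it, then $d=0$. The same holds for $d'$.

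Divide the row by $\omega$ if $H$ moves the green strand, and by $\omega'$ if it moves the red one. All coefficients become polynomials of degree at most $4$ in $\omega^{-1},\omega'^{-1}$. We show that the matrix of their constant terms is triangular with a nonzero diagonal. The determinant is then a nonzero polynomial of degree at most $4R$, and the Schwartz–Zippel lemma finishes the proof.

*Triangularity.* The constant term comes from the placements with shift $1$ on each moving strand. In these, the non-isolated terminals of $H$ have distinct types. Every edge of $G$ is used, so every hidden vertex of $G$ is the image of a hidden vertex of $H$. Thus $H$ has at least as many hidden vertices as $G$.

If the numbers are equal, the placement is bijective on edges, on hidden vertices, and on non-isolated terminals. Groups tell the two strands apart. Since $q\ge3$, shifts tell outputs from inputs. So the placement is an isomorphism of diagrams, and $(H,\tau')=(G,\tau)$.

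*The diagonal.* Identify $H$ with $G$ by this isomorphism, and suppose that all coordinates pass. We claim that all edges are placed in the same copy. This is clear for two edges that share a hidden vertex.

Suppose that two linkage edges at a terminal $v$ are placed in different copies. Let $e_0$ be the edge of $\Lambda_G$ at $v$, and let $g$ be the copy in which $e_0$ is placed. Then there is a linkage $\Lambda$ whose edge $e$ at $v$ is placed outside $g$.

Look at the coordinate $(g,\Lambda)$. In $g$ it leaves $v$ only along $e$, which is not placed in $g$. In any other copy it leaves $v$ only along $e_0$, which is placed in $g$. So $v$, an end of a moving strand, is alone in its class, and the coordinate does not pass. The claim now follows from (b).

Conversely, if all edges are placed in one active copy, then each coordinate follows a linkage. It passes, and $f_c=0$. The weight of the placement is $z$. Its sign in (4) is determined by the coordinates of the inactive copies, which all follow $\Lambda_G$. So all these placements have the same sign, and their sum is nonzero. ∎

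**Lemma 9.3.** *On each sector for which the linear part is invertible, $\pi_\varepsilon(t)$ has rank at least $2\rho(t)m^2$ for generic small parameters.*

*Proof.* Set the parameters of the other pairs of groups to zero. Expansions converge uniformly for small weights, so $T_w$ is holomorphic in the parameters for each $w\in\mathcal W$. Primes with more than $K$ edges have no exact placements. By the choice of $K$, the basis elements of $\mathcal W$ remain independent when truncated to $\mathcal P$.

Therefore the map from the parameters to the blocks $T_w$ of the basis elements is a submersion at $0$. In other words, every small linear map $w\mapsto T_w$ that respects shapes is realized.

These blocks determine $\pi_\varepsilon(w)$ on the sector. For $w$ of shape (move, move) it equals
$$\begin{pmatrix}T_w&T_{w\sigma}\\T_{\sigma w}&T_{\sigma w\sigma}\end{pmatrix}.$$
For the other shapes the diagonal blocks are the same. The off-diagonal blocks are zero, since a strand that does not move keeps its group.

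Take a small generic $(m,m)$-valuation for $t^{(2)}$. By the definition of $\langle w\rangle$, the matrices $\langle w\rangle^{(2)}$ are determined by their upper left blocks through exactly the same formulas. Realize these blocks as the $T_w$. Then, on the sector, $\pi_\varepsilon(w)=\langle w\rangle^{(2)}$ and $\pi_\varepsilon(\sigma)=\sigma^{(2)}$. So $\pi_\varepsilon(t)$ equals the value of $t^{(2)}$, which has rank $2\rho(t)m^2$. ∎

*Proof of Lemma 6.1.* For a good $\varepsilon$, generic parameters satisfy Lemma 9.3 on all eligible sectors at once. There are at least $\binom k2(q^2-2q-4Rq)$ of them, so
$$\operatorname{rank}\pi_\varepsilon(t)\ge\rho(t)\,|\Theta|^2\Big(1-\frac1k\Big)\Big(1-\frac{4R+2}{q}\Big).$$
The weights we used depend on $\varepsilon$. But generic weights $\xi$ do at least as well, for all good $\varepsilon$ simultaneously.

Given $\lambda>0$, choose $k$ and $q$ large, and then $J$ large. By Lemma 8.1, $\operatorname{rank}t(X)\ge(\rho(t)-\lambda)n^2$ for all large $N$. The sizes $n$ for consecutive $N$ have ratio tending to $1$, and $d_n$ is nondecreasing. Hence $\liminf_n d_n(\mathcal L)/n^2\ge\rho(t)$. Together with (3), this proves Lemma 6.1, and so Theorem 1.1. ∎

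**Corollary 9.4.** *Each finite set of graph queries over $\Sigma$ has a computable subset of size at most $2|\Sigma|$ that almost determines each of its members.*

*Proof.* Keep adding a query as long as one increases $\lim d_n/n^2$. Each increase is at least $\frac12$, and the limit is at most $|\Sigma|$. ∎

## 10. And what about the exceptional databases?

We prove Theorem 1.3. Consider word equations $u_i=v_i$, and one more equation $u=v$, over an alphabet $\Gamma$. By [G66], no algorithm separates the instances where $u=v$ follows from the other equations in all monoids from the instances where it fails to follow in some finite monoid.

Add two letters $z,z'$. The query is $zu+z'v$, and the views are
$$a\ \text{ and }\ az+z'a\quad(a\in\Gamma),\qquad z+z',\qquad zu_i+z'v_i\quad(\text{all }i).$$

Suppose that $u=v$ follows, and let $X,Y$ have the same views. They agree on $\Gamma$. Put $\Delta=X_z-Y_z$, so that $X_{z'}-Y_{z'}=-\Delta$. The other views say that $\Delta$ commutes with each $X_a$ and that $\Delta X_{u_i}=\Delta X_{v_i}$. So $\Delta X_w$ does not change when an equation is applied inside $w$. Hence
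$$Q(X)-Q(Y)=\Delta(X_u-X_v)=0,$$
and no hint is needed.

Now suppose that a finite monoid $S$ satisfies all $u_i=v_i$ but not $u=v$. Let $P_w$ be the matrices of its regular representation. For any $k\times k$ matrix $C$, and the all-ones matrix $E$, put
$$X_a=P_a\otimes I,\qquad X_z=I\otimes C,\qquad X_{z'}=I\otimes(E-C).$$
The views do not depend on $C$. But $Q(X)=(P_u-P_v)\otimes C+P_v\otimes E$ determines $C$. A hint that works on every database must therefore be injective in $C$. By the constant rank theorem its length is at least $k^2=n^2/|S|^2$.

So an algorithm for either version of the problem would separate the two sets of instances. ∎

## References

[A11] F. Afrati, *Determinacy and query rewriting for conjunctive queries and views*; Theor. Comput. Sci. 412, 2011.

[ACM24] V. Arvind, A. Chatterjee, P. Mukhopadhyay, *Trading determinism for noncommutativity in Edmonds' problem*; FOCS 2024.

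[AMP16] K. Ahn, D. Medarametla, A. Potechin, *Graph matrices: norm bounds and applications*; arXiv:1604.03423.

[Au19] M. Augat, *The free Grothendieck theorem*; arXiv:1712.03929.

[BV24] M. Brešar, J. Volčič, *Matrix evaluations of noncommutative rational functions and Waring problems*; arXiv:2401.11564.

[CGLV02] D. Calvanese, G. De Giacomo, M. Lenzerini, M. Vardi, *Lossless regular views*; PODS 2002.

[DM17] H. Derksen, V. Makam, *Polynomial degree bounds for matrix semi-invariants*; Adv. Math. 310, 2017.

[E26] *Eigenvalues of noncommutative rational functions*; arXiv:2612.35832.

[ELS79] P. Erdős, L. Lovász, J. Spencer, *Strong independence of graphcopy functions*; Graph Theory and Related Topics, 1979.

[F17] N. Francis, *Asymptotic determinacy of path queries using union-of-paths views*; Theory Comput. Syst. 61, 2017.

[FSS15] N. Francis, L. Segoufin, C. Sirangelo, *Datalog rewritings of regular path queries using views*; LMCS, 2015.

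[G66] Y. Gurevich, *The word problem for certain classes of semigroups*; Algebra i Logika 5, 1966.

[GM15] T. Gogacz, J. Marcinkowski, *The hunt for a red spider: conjunctive query determinacy is undecidable*; LICS 2015.

[GM16] T. Gogacz, J. Marcinkowski, *Red spider meets a rainworm: conjunctive query finite determinacy is undecidable*; PODS 2016.

[GMO18] G. Głuch, J. Marcinkowski, P. Ostropolski-Nalewaja, *Can one escape red chains? Regular path queries determinacy is undecidable*; LICS 2018, arXiv:1802.01554.

[GMO19] G. Głuch, J. Marcinkowski, P. Ostropolski-Nalewaja, *The first order truth behind undecidability of regular path queries determinacy*; ICDT 2019.

[HGB19] J. Hendrickx, M. Gevers, A. Bazanella, *Identifiability of dynamical networks with partial node measurements*; arXiv:1803.05885.

[HK91] T. Harju, J. Karhumäki, *The equivalence problem of multitape finite automata*; Theor. Comput. Sci. 78, 1991.

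[IQS18] G. Ivanyos, Y. Qiao, K. V. Subrahmanyam, *Constructive non-commutative rank computation is in deterministic polynomial time*; Comput. Complexity 27, 2018.

[KMO22] J. Kwiecień, J. Marcinkowski, P. Ostropolski-Nalewaja, *Determinacy of real conjunctive queries. The Boolean case*; PODS 2022.

[KVV20] I. Klep, V. Vinnikov, J. Volčič, *Multipartite rational functions*; Doc. Math. 25, 2020 (numbering as in arXiv:1509.03316).

[LH21] A. Legat, J. Hendrickx, *Path-based conditions for local network identifiability*; arXiv:2110.00126.

[U93] U. Umirbaev, *Some algorithmic questions concerning associative algebras*; Algebra and Logic 32, 1993.
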